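\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Fh}{\widehat F_n}
\newcommand{\Sh}{\widehat S_n}
\newcommand{\bV}{\overline V}
\newcommand{\bW}{\overline W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}

\begin{document}
\title{Exact Bahadur efficiency of goodness-of-fit tests\\ for randomly censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For complete samples, characterization based tests are usually compared by their Bahadur efficiency. We develop this theory for untruncated Kaplan--Meier statistics, assuming independent censoring and continuous, strictly increasing null and censoring distribution functions. For suitably continuous functionals, a large deviation theorem gives the exact slope of the bootstrap test, outside a countable set of limiting values of the statistic. This slope is strictly below the Bahadur bound whenever the bound is finite. For the exponentiality tests of Cupari\'c and Milo\v sevi\'c, the local efficiency is bounded away from zero if and only if the ratio of the null survival function to the censoring survival function is bounded. We also find the sharp local behaviour of the slopes. In the Koziol--Green model the efficiency has a positive limit as the censoring rate increases to $1/2$, and is zero above $1/2$. At exactly $1/2$ the variance in the usual formula acquires an extra term with coefficient $2e^\gamma/\pi$.
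\end{abstract}

\section{Introduction}
Many tests of exponentiality are available, and a choice among them needs a measure of quality. For tests based on characterizations the customary measure is Bahadur efficiency (see \citealp{Ba,Ni,Ni2}). It applies to statistics with non-normal limits and has an absolute upper bound. Exact or approximate slopes of Laplace transform tests for complete samples were found in \citet{MO} and \citet{CMO}. Exact slopes rest on large deviation theorems for functionals of the empirical distribution (see e.g.\ \citealp{GOR}).

Under random censoring, the empirical distribution is replaced by the Kaplan--Meier estimator. Equivalently, one uses inverse probability of censoring weights (IPCW). In this way \citet{KG} adapted the Cram\'er--von Mises test, and \citet{CM} adapted the tests based on the Puri--Rubin and Desu characterizations. The limit theory in the latter paper requires, in the Koziol--Green model, a censoring rate below $1/2$. The effect of censoring on power is examined there by simulation.

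To our knowledge, no exact slopes are known for such tests. The closest results are the large deviations of \citet{Di} and the moderate deviations of \citet{GZ}. Both concern the Kaplan--Meier estimator on a bounded interval, at whose end there is a positive probability of being at risk. The tests, however, use the whole half-line, where even the rate of convergence depends on the tails of both distributions (see \citealp{Gi,CL}). Moreover, on an event of exponentially small probability, a handful of observations can control a fixed fraction of the estimated mass. Finally, the tests are calibrated by resampling from a random discrete censoring law.

We have two aims. The first is a large deviation theorem which overcomes these obstacles without integrability conditions, and hence gives the slopes of the bootstrap tests. The second is to determine how the slopes depend on the censoring law near the null hypothesis. A false alarm can arise from a Gaussian fluctuation in the body of the sample, or from mass which the estimator leaves unassigned in the tail. We find when each mechanism prevails and, for regular tails, its exact cost.

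Section \ref{sec:gen} contains the general results. Section \ref{sec:eff} applies them to the exponentiality tests, and shows that the same formulas govern their null critical values at levels tending to zero arbitrarily slowly. The proofs are collected in the Appendix.

\section{Test statistics and their large deviations}\label{sec:gen}
Let $X_1',\dots,X_n'$ be i.i.d.\ lifetimes, independent of the i.i.d.\ censoring times $C_1,\dots,C_n$. We observe $X_i=\min(X_i',C_i)$ and $\delta_i=1\{X_i'\le C_i\}$. Throughout, the null lifetime distribution function $F$ and the censoring distribution function $G$ are continuous and strictly increasing on $[0,\infty)$, and vanish at $0$. Put
\[
S=1-F,\quad K=1-G,\quad H=SK,\quad \rho=S/K,\quad \Lambda=-\log S,\quad \Lambda_c=-\log K,
\]
and define $t_x$ by $H(t_x)=x$. Note that $S(t_x)^2=x\rho(t_x)$.

Let $\mathcal V$ be the set of subdistribution functions on $(0,\infty)$. For $V\in\mathcal V$ write $\bV=1-V$, and call $\bV(\infty)=\lim_{t\to\infty}\bV(t)$ the \emph{missing mass}. With $Y(t)=\#\{i:X_i\ge t\}$, the Kaplan--Meier estimator $\Fh\in\mathcal V$ is given by
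\[
\Sh(t)=1-\Fh(t)=\prod_{i:X_i\le t}\Big(1-\frac{\delta_i}{Y(X_i)}\Big).
\]
Its atoms are the IPCW weights. We study tests which reject for large values of $T(\Fh)$, where $T:\mathcal V\to[0,\infty)$.

For the main examples, let $\psi(x,y)=|x-y|$ (Puri--Rubin) or $\psi(x,y)=2\min(x,y)$ (Desu), and put
\[
h_t(x,y)=\tfrac12(e^{-tx}+e^{-ty})-e^{-t\psi(x,y)},\qquad U_t(V)=\iint_{x\ne y}h_t(x,y)\,dV(x)\,dV(y).
\]
Up to increasing transformations, the four test statistics of \citet{CM} are the values at $\Fh$ of
\begin{equation}\label{JM}
T_J(V)=\Big|\int_0^\infty U_t(V)e^{-at}dt\Big|,\qquad T_M(V)=\Big(\int_0^\infty U_t(V)^2e^{-at}dt\Big)^{1/2},\qquad a>0.
\end{equation}

Let $\cK$ consist of all continuous $V\in\mathcal V$, and of all $V$ which are continuous on some interval $[0,u]$ and satisfy
\begin{equation}\label{stair}
\bV(t)=\bV(u)\prod_{j:u_j\le t}(1-1/k_j),\qquad t\ge u,
\end{equation}
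for some $u<u_1<\dots<u_d$ and integers $k_1>\dots>k_d\ge1$. We call $T$ \emph{regular} if it is uniformly continuous for the supremum norm $\|\cdot\|_\infty$, and if $T(V)$ is continuous in the jump locations $u_1,\dots,u_d$ for $V$ as in \eqref{stair}. Examples are the Kolmogorov and Cram\'er--von Mises distances from $F$, and the functionals \eqref{JM}.

For $V,W\in\mathcal V$, let $Q_{V,W}$ be the law of $(X,\delta)$ for lifetime law $V$ and censoring law $W$, with the missing masses placed at $\infty$. Put $Q=Q_{F,G}$. With $\KL$ denoting the Kullback--Leibler divergence, define
\[
I(V)=\inf_{W\in\mathcal V}\KL(Q_{V,W}\,|\,Q),\qquad r(\varepsilon)=\inf\{I(V):V\in\cK,\ T(V)>\varepsilon\}.
\]
A law $W$ with bounded support hides the tail of $V$. Thus $I(V)$ can be finite even if $V$ has atoms or missing mass, which cannot happen for complete data.

\begin{theorem}\label{LD}
Let $T$ be regular. Let the sample of size $n$ have a continuous lifetime law $F_n$ on $(0,\infty)$ and an arbitrary censoring law $G_n$ on $(0,\infty]$, where $F_n\to F$ and $G_n\to G$ weakly. If $\varepsilon_n\to\varepsilon>0$, then
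\[
-r(\varepsilon)\le\liminf_n\frac1n\log P\{T(\Fh)\ge\varepsilon_n\}\le\limsup_n\frac1n\log P\{T(\Fh)\ge\varepsilon_n\}\le-r(\varepsilon-).
\]
\end{theorem}
Since $r$ is monotone, the two bounds agree for all but countably many $\varepsilon$.

Now let the data come from $Q_{F_1,G}$. The bootstrap of \citet{CM} draws lifetimes from a fitted continuous null law $F_n$, and censoring times from the Kaplan--Meier estimator of $G$. Any mass left over by the latter may be put at or beyond the largest observation. The $p$-value, without Monte Carlo error, is $\Pi_n=P^*\{T(\Fh^*)\ge T(\Fh)\}$.

We assume that $F_n\to F$ weakly, almost surely. This is trivial for a simple hypothesis. For the exponential family fitted by maximum likelihood it holds if $EX<\infty$, and $F$ then has rate $E\delta/EX$.

\begin{theorem}\label{slope}
Let $T$ be regular. Let $F_1$ be a continuous lifetime law with unbounded support and $\varepsilon=T(F_1)>0$.
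\begin{enumerate}
\item[a)] Almost surely, all limit points of $-\frac2n\log\Pi_n$ lie in $[2r(\varepsilon-),2r(\varepsilon)]$. In particular, if $r$ is continuous at $\varepsilon$, the exact slope is $c(F_1)=2r(\varepsilon)$. The same holds if the resampling uses the true $G$.
\item[b)] Suppose that $r$ is continuous at $\varepsilon$ and that $0<\KL(Q_{F_1,G}\,|\,Q)<\infty$. Let $D(t)$ be the divergence of the law of $\min(X',t)$ under $F_1$ from its law under $F$. Then
\[
c(F_1)\le-2\log\int e^{-D}dG<2\int D\,dG=2\KL(Q_{F_1,G}\,|\,Q).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The last quantity is the Bahadur bound, for a simple hypothesis and for the exponential family fitted as above. It is attainable without knowing $G$. Indeed, the ratio of the maximal null likelihood to the likelihood at $F_1$ does not involve $G$. It is a valid $p$-value by Markov's inequality, and has this slope by the strong law. The strict loss in b) is therefore due to the use of a regular Kaplan--Meier functional.
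\end{remark}

Local efficiency depends on $r$ near zero. It is convenient to use its inverse
\[
\omega(x)=\sup\{T(V):V\in\cK,\ I(V)<x\},
\]
for which $r(\varepsilon)<x$ if and only if $\omega(x)>\varepsilon$.

We call $T$ \emph{smooth} if $T=\|\Theta\|$, where $\Theta$ takes values in a real Hilbert space and, as $V\to F$ in total variation,
\begin{equation}\label{smooth}
\Theta(V)=\dot\Theta(\bV-S)-\kappa\,\bV(\infty)+o(\|V-F\|_\infty).
\end{equation}
Here $\kappa$ is a vector, and $\dot\Theta$ is a bounded linear map on bounded Borel functions such that
\[
\nu(b):=\sup\{\|\dot\Theta f\|:|f|\le1_{[b,\infty)}\}\to0,\qquad b\to\infty.
\]
Put
\[
\|g\|_H^2=\int_0^\infty g^2H\,d\Lambda,\qquad f_g(t)=-S(t)\int_0^tg\,d\Lambda,\qquad \cA g=\dot\Theta f_g.
\]
Since $\int_0^td\Lambda/H\le1/H(t)$, we have $|f_g|\le\|g\|_H\sqrt\rho$. So $\cA$ is a bounded operator when $\rho$ is bounded. In that case we write $\Sigma=\cA\cA^*$ and $\sigma^2=\|\Sigma\|$.

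\begin{theorem}\label{threshold}
Let $T$ be smooth.
\begin{enumerate}
\item[a)] If $\kappa\neq0$, then $\liminf_{\varepsilon\downarrow0}r(\varepsilon)/\varepsilon^2>0$ if and only if $\rho$ is bounded.
\item[b)] If $\rho(t)\to0$ as $t\to\infty$, then $\omega(x)^2/(2x)\to\sigma^2$ as $x\downarrow0$.
\item[c)] If $\Theta$ is real-valued, $\kappa\ne0$ and $\rho$ is bounded, then the conclusion of b) holds only if $\rho(t)\to0$.
\end{enumerate}
\end{theorem}

For the sharp behaviour under heavier censoring, define $m_0=1$ and, for $0<q\le1/2$,
\[
\beta_q=\lim_{\eta\downarrow0}\Big(\log\eta+\int_\eta^\infty\frac{ds}{s\,(q+(1-q)e^s)}\Big),\qquad m_q=(qe^{\beta_q})^{-q}.
\]
Below, $\gamma$ is Euler's constant.

\begin{theorem}\label{heavy}
Let $T$ be smooth, and suppose that a version of $q(t)=P(\delta=1\,|\,X=t)$ under $Q$ has a limit $q$ as $t\to\infty$.
\begin{enumerate}
\item[a)] If $\rho(t)\to\rho_\infty\in(0,\infty)$, then
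\[
\frac{\omega(x)^2}{2x}\to\sigma_*^2:=\Big\|\Sigma+\frac{2e^\gamma}{\pi}\,\rho_\infty\,\kappa\otimes\kappa\Big\|,\qquad x\downarrow0.
\]
\item[b)] Suppose that $\rho$ is eventually nondecreasing and unbounded, which is automatic if $q<1/2$. If $\kappa\neq0$, then
\[
\omega(x)\sim m_q\|\kappa\|\,S(t_x),\qquad x\downarrow0.
\]
\end{enumerate}
\end{theorem}

\section{Efficiency study}\label{sec:eff}
In this section $F$ is exponential with rate $\lambda$.

\begin{theorem}\label{examples}
The functionals \eqref{JM}, and $|U_t|$ for fixed $t>0$, are regular and smooth, with $\kappa\ne0$. For $U_t$,
\[
\kappa_t=\frac{\lambda}{\lambda+t}\quad\text{(Puri--Rubin)},\qquad \kappa_t=-\frac{\lambda^2}{(\lambda+t)(\lambda+2t)}\quad\text{(Desu)}.
\]
For $T_J$ one integrates $\kappa_t$ against $e^{-at}dt$, and for $T_M$ one regards it as an element of $L^2(e^{-at}dt)$. Let $\varphi$ be obtained in the same way from $\varphi_t(x)=2\int h_t(x,y)dF(y)$. If $\rho$ is bounded, then $\sigma>0$ and
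\[
\Sigma=\int_0^\infty\frac{R\otimes R}{K}\,dF,\qquad R(x)=\varphi(x)-\frac1{S(x)}\int_x^\infty\varphi\,dF.
\]
\end{theorem}
Thus $\Sigma$ is the usual covariance of a Kaplan--Meier integral (see \citealp{Ak}). The condition $\int dF/K<\infty$ of \citet{CM} implies $\rho\to0$, because $\rho(t)\le\int_t^\infty dF/K$.

\subsection{Local Bahadur efficiency}
Fix $G$, and let $F_\theta$ have hazard rate $\lambda(1+\theta g)$, where $g$ is bounded and $\Delta=\|\dot\Theta f_g\|>0$. As $\theta\downarrow0$, \eqref{smooth} and formula \eqref{cost} below give
\[
T(F_\theta)\sim\Delta\theta,\qquad 2\KL(Q_{F_\theta,G}\,|\,Q)\sim\theta^2\|g\|_H^2.
\]
For the composite hypothesis take $\int gH\,d\Lambda=0$, and subtract from $g$ a constant, tending to zero with $\theta$, which keeps $E\delta/EX=\lambda$. It exists by the intermediate value theorem and does not affect these relations.

The local efficiency is the limit of the ratio of the slope to the Bahadur bound. What follows holds for both endpoints in Theorem \ref{slope}\,a), so continuity of $r$ is not needed. By Theorem \ref{threshold}, the lower limit of the ratio is positive if and only if $\rho$ is bounded. In the Koziol--Green model $K=S^{p/(1-p)}$, with censoring rate $p$, we have $q=1-p$ and $S(t_x)=x^q$. We obtain the following table.
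\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccc}
\hline
censoring rate & slope as $\theta\downarrow0$ & local efficiency\\ \hline
$0<p<1/2$ & $\Delta^2\theta^2/\sigma^2$ & $\Delta^2/(\sigma^2\|g\|_H^2)$\\
$p=1/2$ & $\Delta^2\theta^2/\sigma_*^2$ & $\Delta^2/(\sigma_*^2\|g\|_H^2)$\\
$1/2<p<1$ & $2qe^{\beta_q}(\Delta\theta/\|\kappa\|)^{1/q}$ & $0$\\ \hline
\end{tabular}
\end{center}
As $p\uparrow1/2$, $\sigma^2$ increases to its finite value at $p=1/2$. For fixed $g$ the efficiency therefore has a positive limit, and then falls to zero discontinuously. For $T_J$ and $|U_t|$ its value at $p=1/2$ lies strictly between the two one-sided limits.

For instance, take the Desu statistic $|U_1|$ with $\lambda=1$. Then $R(x)=e^{-x}/2-e^{-3x}$ and $\kappa=-1/6$, and $\sigma^2=1/24$ at $p=1/2$. The efficiency there is $(1+4e^\gamma/(3\pi))^{-1}\approx0.57$ times its limit from the left.

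For $p>1/2$ the tests are ordered by $\Delta/\|\kappa\|$. This ordering involves neither the variance nor $p$.

\begin{remark}
Outside the Koziol--Green model, a small censoring rate gives no protection. If $K(t)=\exp\{-(t/t_0)^k\}$ with $k>1$, Theorem \ref{heavy}\,b) gives $-\log r(\varepsilon)\sim\{\log(1/\varepsilon)/(\lambda t_0)\}^k$. The slopes then vanish faster than every power of $\theta$, however large $t_0$ is.
\end{remark}

\subsection{Critical values at small levels}
Exact slopes concern exponentially small levels. The next result shows that the three regimes also appear when the level tends to zero as slowly as we please.

\begin{theorem}\label{moderate}
Let $T$ be one of the functionals \eqref{JM}, and let $G$ satisfy the assumptions of Theorem \ref{threshold}\,b), Theorem \ref{heavy}\,a) or Theorem \ref{heavy}\,b). If $\alpha_n\to0$ and $x_n=n^{-1}\log(1/\alpha_n)\to0$, then the $(1-\alpha_n)$-quantile of $T(\Fh)$ under $Q$ is $(1+o(1))\,\omega(x_n)$.
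\end{theorem}
This theorem concerns the true null distribution. We make no claim about bootstrap quantiles in this range, or about fixed levels.

\section*{Appendix -- Proofs}
We use three standard facts. Laws of $(X,\delta)$ are regarded as measures on the compact space $[0,\infty]\times\{0,1\}$.

\medskip\noindent\emph{Sanov's theorem for arrays} \citep{BJ}. If $Q_n\to Q$ weakly on a compact metric space, the empirical measure of $n$ independent draws from $Q_n$ satisfies the large deviation principle in the weak topology, with speed $n$ and rate $\KL(\cdot\,|\,Q)$.

\medskip\noindent\emph{The divergence in terms of hazards.} Let $Q'\ll Q$, $y(t)=Q'(X>t)$ and $\tau=\sup\{t:y(t)>0\}$. On $[0,\tau)$ define
\[
d\Lambda'=Q'(dt,1)/y=z\,d\Lambda,\qquad d\Lambda_c'=Q'(dt,0)/y=w\,d\Lambda_c.
\]
Then $y=e^{-\Lambda'-\Lambda_c'}$ and $y(\tau-)=0$. Moreover, $Q'=Q_{V,W}$ if and only if $\bV=e^{-\Lambda'}$ and $\bW=e^{-\Lambda_c'}$ on $[0,\tau)$. With $\chi(z)=z\log z-z+1$,
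\begin{equation}\label{cost}
\KL(Q'\,|\,Q)=\int_0^\tau y\,\{\chi(z)\,d\Lambda+\chi(w)\,d\Lambda_c\}.
\end{equation}
Indeed, for the observation stopped at $t<\tau$, the log likelihood ratio is
\[
1\{X\le t\}\log\{z(X)^\delta w(X)^{1-\delta}\}-(\Lambda'-\Lambda+\Lambda_c'-\Lambda_c)(X\wedge t).
\]
By Fubini's theorem its $Q'$-mean is the integral in \eqref{cost} over $[0,t]$, and these divergences increase to $\KL(Q'\,|\,Q)$ as $t\uparrow\tau$. We call \eqref{cost} the \emph{cost} of $(V,W)$, and the integral over an interval its cost on that interval.

\medskip\noindent\emph{Continuity of the estimator.} We only consider samples in which no uncensored value is tied, an event of probability one. If their empirical measures converge weakly to $Q'\ll Q$ as $n\to\infty$, then $\Sh\to e^{-\Lambda'}$ uniformly on $[0,b]$ for each $b<\tau$. This holds because the two empirical subdistribution functions converge uniformly and $Y(b)/n\to y(b)>0$. The same argument applies to samples stopped at $b$. If $\Lambda'(\tau-)=\infty$, monotonicity makes the convergence uniform on the half-line.

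\begin{proof}[Proof of Theorem \ref{LD}]
We start with a truncation. Suppose that $(V,W)$ has finite cost and $\bV(\tau-)>0$. Then $W(\tau-)=1$. Let $W_b$ be $W$ conditioned on $(0,b]$. The density of $Q_{V,W_b}$ with respect to $Q_{V,W}$ is $P(C\le b\,|\,X,\delta)/W(b)$, which converges boundedly to $1$ as $b\uparrow\tau$. By dominated convergence,
\begin{equation}\label{trunc}
\KL(Q_{V,W_b}\,|\,Q)\to\KL(Q_{V,W}\,|\,Q),\qquad b\uparrow\tau.
\end{equation}
The law $Q_{V,W_b}$ does not depend on $V$ beyond $b$.

\underline{The upper bound.} Let $\varepsilon'<\varepsilon$ and $x<r(\varepsilon')$. We claim that every $Q'$ with $\KL(Q'\,|\,Q)\le x$ has a neighbourhood which, for large $n$, contains no empirical measure of a sample with $T(\Fh)\ge\varepsilon_n$. Otherwise, along a subsequence, the empirical measures of such samples converge to $Q'=Q_{V,W}$.

If $\bV(\tau-)=0$, then $V$ is continuous and $\Fh\to V$ uniformly. Hence $T(V)\ge\varepsilon$ and $I(V)\le x$, contradicting $x<r(\varepsilon')$.

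If $\bV(\tau-)>0$, use \eqref{trunc} to choose $b<\tau$ such that $(V,W_b)$ costs less than $r(\varepsilon')$. Let $V_n=V$ on $[0,b]$, and $\bV_n=\bV(b)\Sh/\Sh(b)$ beyond $b$. Then $V_n\in\cK$, $I(V_n)<r(\varepsilon')$ and $\|V_n-\Fh\|_\infty\to0$. Uniform continuity gives $T(V_n)>\varepsilon'$ eventually, again a contradiction.

Finitely many of these neighbourhoods cover the compact set $\{\KL(\cdot\,|\,Q)\le x\}$. Since $Q_{F_n,G_n}\to Q$, Sanov's theorem applied to the complement of their union bounds the upper limit by $-x$. Now let $x\uparrow r(\varepsilon')$ and $\varepsilon'\uparrow\varepsilon$.

\underline{The lower bound.} Let $x>r(\varepsilon)$, and take a pair $(V,W)$ of cost less than $x$ with $V\in\cK$ and $T(V)>\varepsilon$. If $\bV(\tau-)=0$, then for large $n$ we have $T(\Fh)\ge\varepsilon_n$ whenever the empirical measure lies in a suitable fixed neighbourhood of $Q_{V,W}$. Sanov's theorem then gives the lower bound $-x$.

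Otherwise choose $b<\tau$ such that $(V,W_b)$ costs less than $x$. Since $\bW(b)>0$, \eqref{cost} gives $\int_0^b\bV\chi(z)d\Lambda<\infty$. Also, $V$ has no jumps before $\tau$. After a uniformly small change of $V$ beyond $b$, which preserves $T(V)>\varepsilon$, we may assume the following:
\begin{itemize}
\item $V$ has the form \eqref{stair} with $u>b$, $d\ge0$ and $\bV(u)>0$;
\item $V$ has a bounded density with respect to $F$ on $(b,u]$.
\end{itemize}
For $0<\eta<1$ consider the censoring law $(1-\eta)W_b$, with missing mass $\eta$. Stop the observations at $u$, recording all larger values as one isolated point. The resulting law is a mixture of $Q_{V,W_b}$ and the stopped uncensored law of $V$. The divergence of the second component from the stopped $Q$ is $\int_0^u\bV\{\chi(z)d\Lambda+d\Lambda_c\}<\infty$. By convexity, the mixture has divergence less than $x$ for small $\eta$. It gives mass $\eta\bV(u)$ to the isolated point.

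Put $k_{d+1}=0$, and let $N$ be the number of observations beyond $u$. By Sanov's theorem, for every $\zeta>0$ the event
\[
\sup_{[0,u]}|\Fh-V|<\zeta,\qquad k_1\le N\le2\eta n
\]
has probability at least $e^{-nx}$ for large $n$.

Choose disjoint bounded open intervals $J_0<I_1<J_1<\dots<I_d<J_d$ beyond $u$, with $I_j$ a small neighbourhood of $u_j$. Require that the $N$ observations consist of $N-k_1$ censorings in $J_0$ and, for each $1\le j\le d$, one failure in $I_j$ and $k_j-1-k_{j+1}$ censorings in $J_j$. Each of these $2d+1$ outcomes has probability at least some $\pi_0>0$ for large $n$, and $\pi_0$ does not depend on $\eta$. Given the stopped sample, the requirement thus has probability at least $\pi_0^{2\eta n}$.

When it is met, $\Fh$ is within $\zeta$ of the curve obtained from $V$ by moving each $u_j$ inside $I_j$. By regularity, $T(\Fh)\ge\varepsilon_n$ for large $n$ if $\zeta$ and the $I_j$ are small. Let $\eta\downarrow0$ and then $x\downarrow r(\varepsilon)$.
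\end{proof}

\begin{proof}[Proof of Theorem \ref{slope}]
Both supports are unbounded, so both Kaplan--Meier estimators are strongly consistent on compact intervals, and by monotonicity on the half-line. Apply Theorem \ref{LD} to almost every data sequence, with $\varepsilon_n=T(\Fh)\to\varepsilon$. This proves a).

In b), $F_1\in\cK$ gives $r(\varepsilon-)\le I(F_1)$. We have $D(t)=\int_0^t(1-F_1)\chi(z)d\Lambda$. By \eqref{cost} and Fubini's theorem,
\[
\KL(Q_{F_1,W}\,|\,Q)\le\int D\,dW+\KL(W\,|\,G),
\]
with equality for $W=G$. For $dW$ proportional to $e^{-D}dG$, the right side is $-\log\int e^{-D}dG$. The function $D$ is finite, continuous, zero at $0$ and not identically zero. As $G$ has full support, Jensen's inequality is strict.
\end{proof}

The local results need three lemmas. We write $f=\bV-S$, and $C$ denotes constants which may change from line to line.

\begin{lemma}\label{apriori}
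Let $(V,W)$ have cost at most $x<1/4$. For $t\le t_{4x}$,
\[
|\sqrt{y(t)}-\sqrt{H(t)}|\le\sqrt x,\qquad\int_0^t|z-1|\,d\Lambda\le6\sqrt{x/H(t)},\qquad|f(t)|\le C\sqrt{x\rho(t)}.
\]
For $t_{4x}\le t\le\infty$ we have $|f(t)|\le C\sqrt{x\rho(t_{4x})}$. Moreover, $V\to F$ in total variation as $x\to0$, uniformly over these pairs.
\end{lemma}
\begin{proof}
The first bound holds because the divergence dominates the squared Hellinger distance. It gives $y\ge H/4$ on $[0,t_{4x}]$, so $\int_0^tH\chi(z)d\Lambda\le4x$. From $\chi(z)\ge(\sqrt z-1)^2$ we get $|z-1|\le2\sqrt{\chi(z)}+\chi(z)$. By the Cauchy--Schwarz inequality,
\[
\int_0^t|z-1|\,d\Lambda\le4\sqrt{x/H(t)}+4x/H(t)\le6\sqrt{x/H(t)}\le3.
\]
Exponentiation gives the bound on $f(t)$. Beyond $t_{4x}$, both $\bV$ and $S$ are at most $e^3S(t_{4x})$. Finally, $dV=\bV z\,d\Lambda$ converges to $dF$ in variation on every $[0,b]$, and the masses beyond $b$ are at most $S(b)+o(1)$.
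\end{proof}

\begin{lemma}\label{bulk}
Let $T$ be smooth and $\rho$ bounded, and let $x\to0$.
\begin{enumerate}
\item[a)] For each $\eta\in(0,1)$ there is $b$ with the following property for small $x$. If $(V,W)$ has cost at most $x$, and cost $x_1$ on $[0,b]$, then some $g$ satisfies
\[
\|g\|_H^2\le2(1+\eta)x_1,\qquad\|\Theta(V)-\cA g+\kappa\bV(\infty)\|\le\eta\sqrt x.
\]
\item[b)] Let $g$ be bounded with compact support. Let pairs $(V^\circ,W)$ of cost $x^\circ=O(x)$ agree with $(F,G)$ on intervals $[0,b_x]$, $b_x\to\infty$. Suppose that $V^\circ$ is continuous and $\|V^\circ-F\|_\infty=O(\sqrt x)$. Then there are continuous $V$ with
\[
I(V)\le x\|g\|_H^2+x^\circ+o(x),\qquad\Theta(V)=\sqrt{2x}\,\cA g-\kappa\bV^\circ(\infty)+o(\sqrt x).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
a) Put $g=(z-1)1\{|z-1|\le\eta/2\}1_{[0,b]}$. Where $|z-1|\le\eta/2$ we have $\chi(z)\ge(z-1)^2/(2+\eta)$, and elsewhere $|z-1|\le C_\eta\chi(z)$. Since $y/H\to1$ uniformly on $[0,b]$, the bound on $\|g\|_H$ follows, and so does $f=f_g+O(x)$ on $[0,b]$. Both $f$ and $f_g$ are bounded by $C\sqrt x$, with $C$ independent of $b$. Thus $\|\dot\Theta f-\cA g\|\le O(x)+C\nu(b)\sqrt x$. Take $b$ large and use \eqref{smooth}.

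b) Multiply the hazard of $V^\circ$ by $1+\sqrt{2x}\,g$. In \eqref{cost} this adds $x\|g\|_H^2+o(x)$, and multiplies the remaining cost by $1+O(\sqrt x)$. Also $\bV=\bV^\circ+\sqrt{2x}f_g+O(x)$ uniformly, and $\|\dot\Theta(\bV^\circ-S)\|\le C\nu(b_x)\sqrt x$. Apply \eqref{smooth}.
\end{proof}

\begin{lemma}\label{tail}
Suppose that $q(t)\to q\in[0,1/2]$. Fix $s,b>0$ and let $x\to0$.
\begin{enumerate}
\item[a)] Uniformly over pairs of cost at most $x$ whose cost beyond $b$ is at most $sx$,
\[
\bV(\infty)\le(m_qs^q+o(1))S(t_x).
\]
\item[b)] For each $\eta>0$ there are $L$ and pairs $(V,W)$ which agree with $(F,G)$ on $[0,t_{Lx}]$, have $V$ continuous and, for small $x$, have cost less than $sx$ and $|\bV(\infty)/S(t_x)-m_qs^q|<\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $d\Lambda=-q(t)\,dH/H$, we have $S(t_{Lx})\sim L^qS(t_x)$. For $L\ge4$, Lemma \ref{apriori} gives
\begin{equation}\label{entry}
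\bV(t_{Lx})\le e^{6/\sqrt L}S(t_{Lx}),\qquad y(t_{Lx})\ge(\sqrt L-1)^2x.
\end{equation}
If $q=0$, this proves a). For b) in that case, keep the law of $X$ and declare every observation beyond $t_x$ censored. The missing mass is $S(t_x)$, and the cost is $\int_0^x-\log(1-q(t_u))\,du=o(x)$.

Let $q>0$, and define
\[
\Psi_q(v)=-\int_0^v\log(1-q+qe^{-1/u})\,du,\qquad B_q(v)=\int_0^v\frac{qe^{-1/u}}{1-q+qe^{-1/u}}\,\frac{du}u.
\]
Integration by parts and Jensen's inequality give $\Psi_q(v)-B_q(v)=-v\log(1-q+qe^{-1/v})<q$. By this identity and the definition of $\beta_q$,
\begin{equation}\label{PsiB}
\Psi_q(v)-B_q(v)\to q,\qquad B_q(v)=q(\log v+\beta_q)+o(1),\qquad v\to\infty.
\end{equation}

a) Let $q'(t)=Q'(\delta=1\,|\,X=t)$, and let $\mathrm{kl}$ denote the divergence between Bernoulli laws. With $\bar z=q(t)z+(1-q(t))w$, we have
\[
q(t)\chi(z)+(1-q(t))\chi(w)=\chi(\bar z)+\bar z\,\mathrm{kl}(q'(t),q(t)).
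\]
So the integrand of \eqref{cost} dominates $\mathrm{kl}(q'(t),q(t))\,(-dy)$. Also $d\Lambda'=q'(t)(-dy)/y$. For $\vartheta>0$, Gibbs' inequality states that
\begin{equation}\label{gibbs}
\mathrm{kl}(q'(t),q(t))+\vartheta q'(t)/y\ge-\log\big(1-q(t)+q(t)e^{-\vartheta/y}\big).
\end{equation}
Integrate this against $-dy$ over $(t_{Lx},\tau)$, with $\vartheta=sx/q$. Writing $q_-=\inf_{t\ge t_{Lx}}q(t)$, we get
\[
\Lambda'(\tau-)-\Lambda'(t_{Lx})\ge\Psi_{q_-}\big(y(t_{Lx})/\vartheta\big)-q.
\]
Since $\bV(\infty)\le e^{-\Lambda'(\tau-)}$, \eqref{entry} yields
\[
\limsup_{x\to0}\frac{\bV(\infty)}{S(t_x)}\le L^q\exp\Big\{\frac6{\sqrt L}+q-\Psi_q\Big(\frac{q(\sqrt L-1)^2}s\Big)\Big\}.
\]
By \eqref{PsiB}, the right side tends to $m_qs^q$ as $L\to\infty$.

b) Keep the law of $X$, so that $y=H$, and for $t>t_{Lx}$ take
\[
q'(t)=\frac{q(t)e^{-\vartheta/H(t)}}{1-q(t)+q(t)e^{-\vartheta/H(t)}},\qquad\vartheta=sx/q.
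\]
This gives equality in \eqref{gibbs}. Put $v=qL/s$. By dominated convergence, $\Lambda'(\infty)-\Lambda'(t_{Lx})\to B_q(v)$, and the cost divided by $\vartheta$ tends to $\Psi_q(v)-B_q(v)<q$. Thus $\bV(\infty)/S(t_x)\to L^qe^{-B_q(v)}$, which is close to $m_qs^q$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
If $\rho$ is bounded, Lemma \ref{apriori} and \eqref{smooth} give $\omega(x)=O(\sqrt x)$. This is the sufficiency in a). If $\rho\to0$, the same lemma gives $\bV(\infty)=o(\sqrt x)$. Then b) follows from the two parts of Lemma \ref{bulk}, with $(V^\circ,W)=(F,G)$, because bounded functions with compact support are dense in $L^2(H\,d\Lambda)$.

Suppose now that $\bar\rho=\limsup\rho\in(0,\infty]$. Choose $b_j\to\infty$ with $\rho(b_j)\to\bar\rho$. If $\bar\rho=\infty$, choose them so that $\rho(b_j)=\max_{[0,b_j]}\rho$. Define $u_j<b_j$ by $K(u_j)=eK(b_j)$. Then $u_j\to\infty$, and in both cases $\rho(u_j)\le2\rho(b_j)$ eventually. Since $H=\rho K^2$, this gives $H(u_j)\le2e^2H(b_j)$.

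Let $V_j=F(\cdot\wedge b_j)$. Let $W_j$ agree with $G$ up to $u_j$, and distribute its remaining mass as $G$ conditioned on $(u_j,b_j]$. By \eqref{cost}, the pair costs at most
\[
S(u_j)\KL(W_j\,|\,G)=-H(u_j)\log(1-e^{-1})<7H(b_j).
\]
On the other hand, $\Theta(V_j)=-\kappa S(b_j)+o(S(b_j))$. If $\bar\rho=\infty$, then $H(b_j)=o(S(b_j)^2)$, which completes a).

If $\bar\rho<\infty$, fix $s\in(0,1)$ and apply Lemma \ref{bulk}\,b) to $(V_j,W_j)$, with $x=7H(b_j)/s$ and $\|g\|_H^2<1-s$. For real-valued $\Theta$ we obtain
\[
\limsup_{x\to0}\frac{\omega(x)}{\sqrt{2x}}\ge\sigma\sqrt{1-s}+|\kappa|\sqrt{s\bar\rho/14}.
\]
This exceeds $\sigma$ for small $s$, proving c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
We have $d\log\rho=(1-2q(t))\,d(\Lambda+\Lambda_c)$. Hence $q=1/2$ in a) and $q\le1/2$ in b).

a) We first compute $m_{1/2}$. The number $\beta_{1/2}$ is the constant term at $v=0$ of the Mellin transform
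\[
\int_0^\infty\frac{2s^{v-1}}{1+e^s}\,ds=2\Gamma(v)(1-2^{1-v})\zeta(v)=\frac1v+\log\frac\pi2-\gamma+O(v).
\]
So $m_{1/2}^2=4e^\gamma/\pi$. Put $k=2e^\gamma\rho_\infty/\pi$. Then $m_{1/2}S(t_x)\sim\sqrt{2kx}$. Also
\begin{equation}\label{opnorm}
\sigma_*=\sup\{\|\cA g-\sqrt{ks}\,\kappa\|:\ s\ge0,\ \|g\|_H^2+s\le1\},
\end{equation}
since both sides are the norm of the operator $(g,u)\mapsto\cA g-\sqrt k\,u\kappa$.

Take $s>0$ and a bounded, compactly supported $g$ with $\|g\|_H^2+s<1$. Apply Lemma \ref{bulk}\,b) to the pairs of Lemma \ref{tail}\,b). By \eqref{opnorm}, this gives $\liminf\omega(x)/\sqrt{2x}\ge\sigma_*$.

Conversely, take any sequence of pairs of cost less than $x\to0$. Fix $\eta$, take $b$ from Lemma \ref{bulk}\,a), and pass to a subsequence on which $x_1/x\to1-s$. Lemma \ref{tail}\,a) gives $\bV(\infty)^2/(2x)\le k(s+\eta)+o(1)$. By Lemma \ref{bulk}\,a) and \eqref{opnorm},
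\[
T(V)/\sqrt{2x}\le\sigma_*\sqrt{1+2\eta}+\eta+o(1).
\]
Let $\eta\downarrow0$.

b) Here $\sqrt x=o(S(t_x))$. Uniformly over $I(V)<x$, Lemma \ref{apriori} gives $\|f\|_\infty=O(S(t_x))$, and $f=O(\sqrt x)$ on each compact interval. Since $\nu(b)\to0$, we get $T(V)=\|\kappa\|\bV(\infty)+o(S(t_x))$. Apply Lemma \ref{tail} with $s=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{examples}]
For signed measures $\mu,\mu'$ write $h_t[\mu,\mu']=\iint h_t\,d\mu\,d\mu'$. Let $\|\mu\|_\infty$ be the supremum norm of the distribution function, and $|\mu|$ the total variation norm. We have $|h_t|\le1$, and each section of $h_t$ has variation at most $5/2$. Integration by parts gives
\begin{equation}\label{bil}
|h_t[\mu,\mu']|\le4\|\mu\|_\infty|\mu'|.
\end{equation}
Now $U_t(V)=h_t[V,V]-\sum_xh_t(x,x)V\{x\}^2$. The sum is $4$-Lipschitz in $V$ for $\|\cdot\|_\infty$, and is bounded in absolute value by $2\|V-F\|_\infty|V-F|$. So $U_t$ is Lipschitz, uniformly in $t$. Continuity in the jump locations follows by dominated convergence. This proves regularity.

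The characterizations give $h_t[F,F]=0$. By \eqref{bil}, uniformly in $t$,
\[
U_t(V)=\int\varphi_t\,d(V-F)+O(\|V-F\|_\infty|V-F|).
\]
The integral equals $\int f\,d\varphi_t-\varphi_t(\infty)\bV(\infty)$. The variations of the $\varphi_t$ are uniformly bounded, so $\nu(b)\to0$ by dominated convergence. Direct calculation gives $\varphi_t(\infty)=\kappa_t$, which has constant sign.

Fubini's theorem and $\int_x^\infty S\,d\varphi=-S(x)R(x)$ give $\cA g=\int gR\,dF$, and hence the formula for $\Sigma$. If $R$ vanished, $\varphi$ would be constant. This is impossible, because $\int\varphi\,dF=0$ and $\kappa\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moderate}]
Write $x=x_n$, $v=nx\to\infty$, $d=\omega(x)$ and $f=\Sh-S$. In all three cases,
\begin{equation}\label{orders}
d\asymp\sqrt x+S(t_x),\qquad\sup_{u\le t_x}x\rho(u)=O(d^2),\qquad t_x=O(\log(1/d)).
\end{equation}
Fix $\epsilon\in(0,1)$. We must show that, for large $n$,
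\begin{equation}\label{goal}
P\{T(\Fh)>(1+\epsilon)d\}<e^{-v}<P\{T(\Fh)>(1-\epsilon)d\}.
\end{equation}

\underline{Step 1: a good event.} For $0<\eta\le1/2$ and an absolute constant $C$,
\begin{equation}\label{conc}
P\Big\{\sup_{u\le t}\max\Big(\Big|\frac{Y(u)}{nH(u)}-1\Big|,\Big|\frac{\Sh(u)}{S(u)}-1\Big|\Big)>\eta\Big\}\le Ce^{-\eta^2nH(t)/C}.
\end{equation}
To see this we may assume that $\eta^2nH(t)$ is large. The process $Y(u+)/(nH(u))$ is a martingale, so Doob's inequality and the binomial Chernoff bound handle the first ratio. Let $\widehat\Lambda$ be the Nelson--Aalen estimator. While $Y\ge nH/2$, the martingale $\widehat\Lambda-\Lambda$ has jumps and predictable variation at most $2/(nH(t))$ on $[0,t]$. Bernstein's inequality for martingales therefore applies (see \citealp[Appendix B]{SW}). Finally, $0\le-\log\Sh-\widehat\Lambda\le\sum_{j\ge Y(t)}j^{-2}$ on $[0,t]$.

Fix a large $M$, and then a much larger $L$. Let $u_j=t_{Lx}-j$ for $0\le j\le J$, where $u_J\in(0,1]$, and put
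\[
\eta_j^2=Mx\,(1+\min(j,J-j))^{1/2}/H(u_j).
\]
Since $H(u_j)\ge Lxe^{\lambda j}$, we have $\eta_j\le C\sqrt{M/L}\le1/2$. Let $\cG$ be the event that none of the events in \eqref{conc} with $(t,\eta)=(u_j,\eta_j)$ occurs. It depends only on the sample stopped at $t_{Lx}$. Summing \eqref{conc} shows that, for a suitable absolute $M$, $P(\cG^c)\le e^{-3v}$ for large $n$.

On $\cG$ we have $|f(u)|\le e^\lambda S(u_j)\eta_j$ for $u\in(u_j-1,u_j]$, and $|f|\le2S(t_{Lx})$ beyond $t_{Lx}$. Hence $f=O(\sqrt x)$ on compact intervals. By \eqref{orders}, for large $n$ we also have
\begin{equation}\label{env}
|f(u)|\le Cd\,(1+u)^{1/4}\quad\text{for all }u,\qquad\|f\|_\infty\le d^{3/4},
\end{equation}
where $C$ now depends on $L$.

\underline{Step 2: linearization on $\cG$.} Define $u_*$ by $S(u_*)=\sqrt d$, so that $u_*<t_{Lx}$ eventually. Split $\mu=\Fh-F$ into its parts $\mu_1$ on $[0,u_*]$ and $\mu_2$ beyond. Since $|\mu_2|\le3\sqrt d$, \eqref{bil} gives $h_t[\mu,\mu]=h_t[\mu_1,\mu_1]+O(d^{5/4})$. The mixed derivative of $h_t$ is a measure of variation at most $1+4tu_*$ on $[0,u_*]^2$. Integration by parts in both variables gives $|h_t[\mu_1,\mu_1]|\le C(1+tu_*)d^{3/2}$.

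Each jump of $\Fh$ before $u_*$ is at most $3/(nK(u_*))=3\rho(u_*)/(n\sqrt d)=O(d^{3/2})$. The squares of the later jumps add up to at most $2\|f\|_\infty\Sh(u_*)=O(d^{5/4})$. So both the quadratic term and the omitted diagonal contribute $o(d)$ to $\Theta(\Fh)$.

Differentiating the kernels gives
\[
\int_0^\infty(1+u)^{1/4}|d\varphi_t(u)|\le C(1+t^{-1/4}),
\]
and the right side belongs to $L^2(e^{-at}dt)$. Put $\xi=\dot\Theta(f1_{[0,b]})/\sqrt{2x}$. By \eqref{env}, for each $\eta>0$, all large $b$ and then all large $n$,
\begin{equation}\label{lin}
\|\Theta(\Fh)-\sqrt{2x}\,\xi+\kappa\Sh(\infty)\|\le\eta d\quad\text{on }\cG.
\end{equation}

\underline{Step 3: the two terms.} \citet{GZ} prove that, when $x\to0$ and $nx\to\infty$, the Kaplan--Meier process on $[0,b]$ satisfies the moderate deviation principle in the supremum norm, with the rate function of its Gaussian limit. In our notation, $f/\sqrt{2x}$ has speed $v$ and rate $\|g1_{[0,b]}\|_H^2$ at $f_g$, and infinite rate elsewhere. By contraction, $\xi$ satisfies a large deviation principle with speed $v$ and good rate function
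\begin{equation}\label{xi}
\xi_0\mapsto\inf\{\|g\|_H^2:\dot\Theta(f_g1_{[0,b]})=\xi_0\}.
\end{equation}
If $\rho$ is bounded, the operator in \eqref{xi} tends to $\cA$ in norm as $b\to\infty$.

Next suppose that $q(t)\to q\in(0,1/2]$. We claim that for fixed $s,\zeta>0$, large $L$ and then large $n$, on $\cG$,
\begin{equation}\label{tailprob}
e^{-v(s+\zeta)}\le P\{\Sh(\infty)\ge m_qs^qS(t_x)\mid\text{sample stopped at }t_{Lx}\}\le e^{-v(s-\zeta)}.
\end{equation}
Let $N=Y(t_{Lx})$. Conditionally also on the $N$ largest observed times,
\[
Z:=\frac{\Sh(\infty)}{\Sh(t_{Lx})}=\prod_{j=1}^N\Big(1-\frac{\delta_{[j]}}j\Big),
\]
where $\delta_{[j]}$ is the indicator of the $j$th largest time. These indicators are independent, with means $q+o(1)$ uniformly. (In the Koziol--Green model such products were used by \citet{CHL} to compute moments.) Along any sequence on which $N/v\to L'$, Riemann sums give
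\[
v^{-1}\log EZ^{\vartheta v}\to-\vartheta\Psi_q(L'/\vartheta),\qquad\vartheta>0.
\]
The limit is strictly convex in $\vartheta$, with derivative $-B_q(L'/\vartheta)$. Conditioning on $\delta_{[1]}=0$, that is on $Z>0$, only costs a bounded factor. The Chernoff bound and the exponential tilting of the G\"artner--Ellis theorem \citep[Section 2.3]{DZ} then give
\[
v^{-1}\log P\{Z\ge e^{-B_q(L'/\vartheta)}\}\to-\vartheta(\Psi_q-B_q)(L'/\vartheta).
\]
On $\cG$, both $L'/L$ and $\Sh(t_{Lx})/S(t_{Lx})$ are $1+O(L^{-1/2})$. Take $\vartheta=s'/q$ and let $L\to\infty$. By \eqref{PsiB}, the last limit tends to $-s'$, and the corresponding threshold for $\Sh(\infty)/S(t_x)$ tends to $m_qs'^q$. Choosing $s'$ slightly above and slightly below $s$ proves \eqref{tailprob}.

\underline{Step 4: conclusion.} In the case of Theorem \ref{heavy}\,b), $\sqrt x\,\xi=o(d)$ on $\cG$. If $q>0$, then \eqref{goal} follows from \eqref{lin} and \eqref{tailprob}, with $s$ slightly above and slightly below $1$. If $q=0$, the first inequality in \eqref{goal} follows from $Z\le1$ and $S(t_{Lx})\sim S(t_x)$. The second follows because $Z=1$ with conditional probability $(1-o(1))^N=e^{-o(v)}$.

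If $\rho\to0$, then $\Sh(\infty)\le2S(t_{Lx})=o(d)$ on $\cG$, and \eqref{goal} follows from \eqref{lin} and \eqref{xi}.

In the remaining case $d\sim\sigma_*\sqrt{2x}$. Define the random variable $\hat s$ by $\Sh(\infty)=m_{1/2}\hat s^{1/2}S(t_x)$. Take $\zeta$ and $\eta$ small, then $L$ large, and then $b$ large. If $\cG$ occurs and $T(\Fh)>(1+\epsilon)d$, then by \eqref{lin} either $\hat s\ge2$, or for some integer $0\le i\le2/\zeta$,
\[
\hat s\ge i\zeta\quad\text{and}\quad\|\xi-\sqrt{ki\zeta}\,\kappa\|\ge(1+\epsilon/2)\sigma_*.
\]
By \eqref{opnorm}, the rate \eqref{xi} is at least $(1+\epsilon/4)^2-i\zeta$ on this closed set of values of $\xi$. Now $\xi$ is determined by the stopped sample, so \eqref{tailprob} bounds the probability of each of these finitely many events by $\exp\{-v((1+\epsilon/4)^2-\zeta-o(1))\}$. This gives the first inequality in \eqref{goal}.

For the second, choose a unit vector $e$ with $\langle e,\kappa\rangle\le0$, a function $g$ and $s>0$ such that
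\[
\|g\|_H^2+s<1,\qquad\langle e,\cA g-\sqrt{ks}\,\kappa\rangle>(1-\epsilon/2)\sigma_*.
\]
Then choose $\zeta,\eta,L,b$ in the order above. On $\cG$, if $\xi$ lies in a small neighbourhood of $\dot\Theta(f_g1_{[0,b]})$ and $\hat s\ge s$, then $T(\Fh)>(1-\epsilon)d$. By \eqref{xi}, \eqref{tailprob} and $P(\cG^c)\le e^{-3v}$, this event has probability at least $\exp\{-v(\|g\|_H^2+s+\zeta+o(1))\}>e^{-v}$.
\end{proof}

\end{document}
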